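# On Choosing between Experimenting and Thinking without Knowing How the Theories Are Related

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivest and Sloan studied a scientist who pays $c$ to work out what a theory predicts, pays $d$ to run an experiment, and regards all predictions as independent coin flips. We ask how she should proceed when her $N$ theories are correlated in an arbitrary way that she does not know. We assume distinct theories with binary predictions, and experiments drawn independently from a fixed source, with the two outcomes of each named at random. We compare her with an expert who knows the joint distribution of the predictions, though not the order of the list, and who is charged for the hardest sublist of her theories.

The answer depends on her goal.

- Suppose she must refute all but one theory, whatever the results turn out to be. For every distribution and all $c$ and $d$, an explicit formula gives the expert's cost to within a factor $O(\lg N)$. One greedy strategy, which knows nothing about the distribution, comes within this factor of the expert.
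- Suppose she must name a theory that is promised to be correct, and $d\ge c$. Then the best ratio to the expert's cost that she can guarantee is, up to factors polylogarithmic in $N$,
$$\max\{1,\ \min\{\sqrt{d/c},\ Nc/d\}\}.$$
This is $1$ when $d=c$ or $d\ge Nc$, and it peaks at $N^{1/3}$ in between.

## 1 Introduction

We study how a learner should divide her effort between deriving predictions and running experiments. Rivest and Sloan (1993) posed this question, and asked how well greedy strategies can do against strategies planned globally. Their analysis takes the predictions to be independent fair bits, an assumption that they warn may be far from the truth. Our treatment has the following features:

- The theories may be correlated in any way. They may be near copies of one another, and informative experiments may be very rare.
- Our strategies need no beliefs about these correlations.
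- Our lower bounds apply to all strategies, including those designed for the distribution at hand.

The costs are those of Rivest and Sloan. The experiments are independent draws from a fixed source, and the benchmark is the cost of an informed expert on the hardest sublist, as defined in Section 2. We address three issues.

**(1) Good experiments have to be found.** When thinking is free, the number of experiments needed is understood to within a logarithmic factor. See Hegedűs (1995), Dasgupta (2004), Nowak (2011), and, for the agnostic case, Price and Zhou (2023). The work closest to ours is Dasgupta's (2005) splitting index, which trades labels against unlabeled examples according to how often an example splits the hypotheses well. That analysis does not charge for evaluating a hypothesis on an example. Tosh and Dasgupta (2017) give an upper bound on the number of hypotheses sampled by their implementation. We charge for each prediction, and determine the whole trade-off for refuting all but one theory to within $O(\lg N)$ (Theorems 1 and 2, Corollary 1).

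**(2) A committee should choose its own size.** The "crucial experiment" of Rivest and Sloan consults two theories before an experiment is run. So does query by committee (Seung, Opper, and Sompolinsky (1992)) in the form analyzed by Freund et al. (1997). We start from their device of polling a random pair, but let each disagreement pay for further polls. Unpromising experiments are then dismissed after $O(1)$ predictions on average. As a by-product, a table of $N$ theories and $M$ experiments that has a decision tree of depth $k$ can be searched with an expected $O(k\lg N)$ experiments and $O(k(M+N)\lg N)$ entries read (Corollary 2). Sampling gives bounds of a similar kind for set cover with an adjacency-list oracle; see Indyk et al. (2018).

**(3) Expertise has a price that can be calculated.** If some listed theory is promised to be correct, an expert may recognize a rare experiment on which that theory stands apart from the rest. For $d\ge c$ we determine the most that expertise can be worth, up to polylogarithmic factors (Theorems 4 and 5). Comparison with an algorithm that knows the input up to renaming follows Afshani, Barbay, and Chan (2017) and Grossman, Komargodski, and Naor (2020).

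## 2 The Model

As in Rivest and Sloan, the scientist is called Alice. We call the expert Bob. All constants hidden in $O$ and $\Omega$ are absolute.

### 2.1 Experiments and theories

There is a list $L$ of $N\ge2$ theories and an unlimited supply of experiments. Theory $i$ predicts $\varphi_{ij}\in\{0,1\}$ for experiment $j$, whose result is $\chi_j\in\{0,1\}$. Learning one $\varphi_{ij}$ costs $c>0$, learning one $\chi_j$ costs $d>0$, and planning is free. A theory is *refuted* once some $\varphi_{ij}$ and $\chi_j$ have both been learned and differ. Strategies may be adaptive and randomized.

We call $(\varphi_{ij})_{i\in L}$ the $j$th *column*, and make three assumptions.

- *Independence.* The columns are drawn independently from a distribution $\mu$ on $\{0,1\}^L$.
- *Distinctness.* Any two theories disagree with positive probability.
- *Symmetry.* Complementing a whole column does not change its probability.

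The prior of Rivest and Sloan is the uniform $\mu$. Symmetry says that the names "0" and "1" carry no information, and it can always be arranged by exchanging these names at random in each experiment. We use it only for lower bounds.

### 2.2 Two goals

In *elimination*, a strategy must continue until at most one theory is unrefuted. No theory need be correct. The results come from a *world*: any rule, possibly randomized, that produces $\chi_j$ from column $j$, independently for each $j$.

In *identification*, some theory $h$ is correct, so that $\chi_j=\varphi_{hj}$ for all $j$. A strategy must name the position of $h$ on the list with probability at least $2/3$, whichever theory $h$ is. It need not refute anything.

### 2.3 What Alice and Bob know

Alice knows only $N$, $c$, and $d$. Bob is handed a sublist $S\subseteq L$ of at least two theories, and is told $S$ and $\mu$. Each of them receives the theories in uniformly random order, and requests predictions by position.

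Let $\mathrm{Elim}(S)$ be the infimum, over Bob's strategies, of his expected cost of elimination in the worst world. Define $\mathrm{Ident}(S)$ likewise, for the worst correct theory. Put
$$\mathrm{Elim}^*=\max_S \mathrm{Elim}(S),\qquad \mathrm{Ident}^*=\max_S \mathrm{Ident}(S).$$

Our comparisons are with these maxima, rather than with Bob's cost on $L$ alone. The distinction disappears if one takes the worst case over all lists of at most $N$ theories from a given class, since a sublist is another such list.

### 2.4 Dissent

Fix a sublist $S$ of size $n\ge 2$. Let $f_j$ be its majority prediction for experiment $j$, with ties decided by a fixed member of $S$. Theory $i$ *dissents* if $a_{ij}=\varphi_{ij}\oplus f_j$ is $1$. Let $\rho_j\le 1/2$ be the fraction of $S$ that dissents. We drop $j$ when speaking of a random column, and define
$$\bar\rho=\mathrm E[\rho],\qquad G(t)=G_S(t)=\mathrm E\big[\rho^2\,\mathbf 1[\rho\ge t]\big].$$

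The formula promised in the abstract is
$$\Gamma(S)=\min_{t>0}\ \max\Big\{\frac{d+cn}{t},\ \frac{c}{G_S(t)}\Big\},\qquad \Gamma^*=\max_S\Gamma(S). \tag{1}$$
It is finite by distinctness.

To interpret it, suppose Alice insists on experiments with $\rho\ge t$. She may need about $1/t$ of them to halve $S$, and each costs $d+cn$ to run and check. She must also find them. A prediction meets a dissent with probability $\rho$, and the experiment so discovered refutes at least a fraction $\rho$. Thus $G(t)/c$ is her rate of return on thinking.

Since $G$ is nonincreasing,
$$\Gamma(S)\le B\quad\text{if and only if}\quad G\big((d+cn)/B\big)\ge c/B. \tag{2}$$
Also, $\mathrm E[\rho\,\mathbf 1[\rho\ge\bar\rho/2]]\ge\bar\rho/2$, and a nonzero $\rho$ is at least $1/n$. Hence
$$G(\bar\rho/2)\ge\max\Big\{\frac{\bar\rho^2}{4},\frac{\bar\rho}{2n}\Big\},\qquad \Gamma(S)\le \frac{2(d+cn)}{\bar\rho}. \tag{3}$$

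### 2.5 An Example

Let $N\ge5$. Suppose that with probability $\tau\le1/2$ a column is uniformly random, and that otherwise a single random theory disagrees with all the others. Then
$$\Gamma(L)=\Theta\big(\min\{d+cN+c/\tau,\ \ N(d+cN)\}\big).$$
The first term corresponds to thinking until a well-balanced experiment turns up. The second corresponds to refuting theories one at a time. Alice must choose between these plans without being told $\tau$, or even that such plans exist.

## 3 Global strategies

We first bound the cost of any plan Bob might make.

### 3.1 How quickly can dissent be found?

Fix $S$. By symmetry, the $f_j$ are fair coins independent of the dissents. We give them to Bob free and count them among his own coins. A prediction is then a *probe* that returns some $a_{ij}$.

Bob might use an unusual theory as a detector of good experiments, so we remove such theories. Let $X\ge0$ be a function of the dissents in a column. Call theory $i$ *$X$-typical* if
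$$\mathrm E[Xa_i]\le 8\,\mathrm E[X\rho].$$
The average of the $a_i$ is $\rho$, so fewer than $n/8$ theories fail this test. If $S'\subseteq S$ contains all the theories that pass three given tests, then
$$|S'|-1\ge n/2. \tag{4}$$
(For $n<8$ we have $S'=S$.) Dissent is always measured relative to $S$, even when Bob is handed $S'$.

**Lemma 1** *Consider an adaptive procedure that, whatever answers it receives, makes at most $T$ probes and marks at most $Q$ columns. Suppose it probes only theories that are both $1$-typical and $X$-typical. Call a column "noticed" if it is marked or a probe finds a dissent in it. Then*
$$\mathrm E\sum_{j\text{ noticed}}X_j\ \le\ 2Q\,\mathrm E[X]+16T\,\mathrm E[X\rho]+32T\bar\rho\,\mathrm E[X].$$

**Proof:** Fix $j$, the procedure's coins, and all the other columns. Imagine answering $0$ to every probe of column $j$. The procedure then probes it some number $\ell$ of times before marking it ($b=1$) or stopping ($b=0$). Let $T_j$ and $Q_j$ be the expected numbers of probes and marks that the column really receives. Each of the $\ell$ planned entries is $1$ with probability at most $u=8\bar\rho$.

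If $\ell\le1/(2u)$, all of them are $0$ with probability at least $1/2$. So $T_j\ge\ell/2$ and $Q_j\ge b/2$. The column is noticed only if a planned entry is $1$ or $b=1$. Its expected contribution is therefore at most
$$8\ell\,\mathrm E[X\rho]+b\,\mathrm E[X]\le16T_j\,\mathrm E[X\rho]+2Q_j\,\mathrm E[X].$$

If $\ell>1/(2u)$, the first $\lfloor1/(2u)\rfloor$ entries are all $0$ with probability at least $1/2$, and then a further probe is made. So $T_j\ge1/(4u)$, and the contribution is at most $\mathrm E[X]\le32T_j\bar\rho\,\mathrm E[X]$.

Now average over what was fixed, and sum over $j$. ∎

Given a threshold $t$, call a column *large* if $\rho\ge t$ and *small* otherwise. Let $X^{(t)}=\rho\,\mathbf 1[\rho\ge t]$. Both $X^{(t)}$ and $\rho$ are nondecreasing in $\rho$, so $\bar\rho\,\mathrm E[X^{(t)}]\le\mathrm E[X^{(t)}\rho]=G(t)$. Under the hypotheses of Lemma 1 with $X=X^{(t)}$, the expected number of theories that dissent in a noticed large column is thus at most
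$$n\big(2Q\,\mathrm E[X^{(t)}]+48\,T\,G(t)\big). \tag{5}$$

Small columns are limited in a different way: Bob does not know where their dissenters sit on the list.

**Lemma 2** *Fix a 0–1 table with at most $n$ rows, in which certain columns, called small, have at most $tn$ ones each. Present the rows in random order to a procedure that makes at most $T$ probes, where $Tt\le2\varepsilon n$. The expected number of rows whose first revealed $1$ lies in a small column is $O(\varepsilon^{1/4}n)$.*

**Proof:** Fix the coins, a set of $k$ positions, and the rows at all other positions. Consider those arrangements of the remaining $k$ rows in which each reveals its first $1$ in a small column. Such an arrangement is determined by two things: the set of $k$ steps at which this happens, and, for each step, which of that column's at most $tn$ ones was found. Indeed, these data let us replay the run, answering $0$ at each of the $k$ positions until its row is disclosed.

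The probability that at least $k$ rows reveal their first $1$ in a small column is therefore at most
$$\binom nk\frac{T^k}{k!}\cdot\frac{(tn)^k}{k!}\le\Big(\frac{2e^3\varepsilon n^3}{k^3}\Big)^k.$$
Let $\gamma=(2e^3\varepsilon)^{1/4}$, which we may assume is less than $1$. For $k=\lceil\gamma n\rceil$ the bound is at most $\gamma$. So the expectation is at most $2\gamma n$. ∎

### 3.2 The cost of elimination

To *cut Bob off at $\varepsilon B$* is to stop him before his cost exceeds that amount. He then makes at most $T=\varepsilon B/c$ predictions and runs at most $Q=\varepsilon B/d$ experiments. Below, $\varepsilon$ is always a sufficiently small absolute constant.

**Theorem 1** *For every $\mu$ satisfying the assumptions of Section 2.1 and all $c,d>0$, we have $\mathrm{Elim}^*=\Omega(\Gamma^*)$.*

**Proof:** Take any $S$, and let $B=\Gamma(S)/2$ and $t=(d+cn)/B$. By (2), $G(t)<c/B$. Hand Bob the sublist $S'$ of theories that are $1$-typical and $X^{(t)}$-typical, and cut him off at $\varepsilon B$.

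Use the world $\chi_j=f_j$, the familiar majority adversary of query learning. (Given the column of $S'$, this is a randomized rule.) Experiments now tell Bob nothing new. To refute a theory, he must see it dissent in a column that he runs.

By (5), with no marks, the expected number of theories that dissent in a noticed large column is at most $48\varepsilon n$. For the other refuted theories there are two cases.

1. If $d\ge cn$, then $t\le2d/B$. The small columns that Bob runs contain at most $Qtn\le2\varepsilon n$ dissents.
2. If $d<cn$, then $Tt\le2\varepsilon n$. Each of these theories revealed its first dissent in a small column, so Lemma 2 applies.

In either case Bob refutes an expected $O(\varepsilon^{1/4}n)$ theories. By (4) he must refute at least $n/2$. So with probability at least $1/2$ he has not finished, and $\mathrm{Elim}(S')\ge\varepsilon B/2$. ∎

## 4 The "`canvass`" greedy strategy

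### 4.1 Alice's option

Let $S$ be the current set of $n\ge2$ theories. Alice decides how long to think about an experiment by the following *credit rule*, which has an integer parameter $m$.

- She starts with one credit.
- While she has credit, she spends one on a *poll*. A successful poll earns $m$ credits.
- After each poll, with probability $1/n$, she *commits*: she stops polling and computes all $n$ predictions.

Suppose the polls succeed independently with probability $g$, and let $P$ be their number. We need three facts.

(a) $\Pr\{\text{commit}\}=\mathrm E[P]/n$. This holds because each poll leads to commitment with probability $1/n$, and she commits at most once.

(b) If $mg\le1/2$, then $\mathrm E[P]\le2$. Without commitment, the polls form a branching process whose $s$th generation has expected size $(mg)^s$.

(c) If $mg\ge2$, then $\Pr\{\text{commit}\}\ge g/2$. The first poll succeeds with probability $g$. Without commitment, the successes then form a branching process with offspring generating function $(1-g+gx)^m$. At $x=1/2$ this is at most $e^{-1}<1/2$, so the process dies out with probability at most $1/2$. If it survives, she almost surely commits.

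Alice's option depends on a guess $B\ge d+cn$; she aims at a rate of return of about $1/B$.

> *Canvass:* Let $t=(d+cn)/B$ and $m=\lceil2/t\rceil$. Apply the credit rule to a new experiment. A poll computes the predictions of two independent uniformly random members of $S$, and succeeds if they differ. If Alice commits and finds $\rho\ge1/(4m)$, she runs the experiment and removes the refuted theories.

The *yield* of an option is the expected fraction of $S$ that it removes.

**Lemma 3** *In every world, a canvass has yield $y\ge G(t)/2$ and expected cost at most $6c+36By$. If $B\ge\Gamma(S)$, its expected cost is at most $48By$.*

**Proof:** Given the column, a poll succeeds with probability $g=2\rho(1-\rho)$, which lies between $\rho$ and $2\rho$. Running the experiment removes at least a fraction $\rho$, whatever the result. If $\rho\ge t$, then $mg\ge2$, and by (c) it is run with probability at least $\rho/2$. This gives $y\ge G(t)/2$.

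By (a), the expected cost of the predictions is
$$2c\,\mathrm E[P]+cn\Pr\{\text{commit}\}=3c\,\mathrm E[P]=3cn\Pr\{\text{commit}\}.$$
If $\rho<1/(4m)$, this is at most $6c$ by (b), and no experiment is run.

Otherwise Alice runs the experiment exactly when she commits, so her expected cost is at most $3Bt\Pr\{\text{commit}\}$. Since $m\le3/t$, we have $\rho\ge t/12$, and this cost is at most $36B\rho\Pr\{\text{commit}\}$. Averaging over columns gives $6c+36By$.

If $B\ge\Gamma(S)$, then (2) gives $c\le BG(t)\le2By$. ∎

### 4.2 Analysis of the "`canvass`" strategy

Alice finds $B$ by doubling. Let $C$ be a constant. A *round* with guess $B$ repeats an option on the current set until at least half of the theories present at its start are gone. The round is abandoned if its cost would exceed $8CB$. A *phase* begun with $n$ theories tries rounds with $B=d+cn,\ 2(d+cn),\ 4(d+cn),\dots$ until one succeeds. Alice performs phases until one theory remains.

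**Lemma 4** *Suppose that for all $B\ge B_1$, and for every set that can arise in a given phase, the option's expected cost is at most $CB$ times its yield. Then a round with $B\ge B_1$ succeeds with probability at least $3/4$. If also $B_1\ge d+cn$, the phase has expected cost $O(CB_1)$.*

**Proof:** Let a round run without its cost limit. The fractions removed sum to at most $2$, since each is a fraction of more than half of the starting set. So the expected cost is at most $2CB$, and Markov's inequality gives the first claim.

The rounds with $B<B_1$ cost $O(CB_1)$ together. Numbering the later rounds from $0$, round $s$ is reached with probability at most $4^{-s}$ and costs $O(2^sCB_1)$. ∎

The `canvass` strategy is this schedule with the canvass option and $C=48$.

**Theorem 2** *Let the columns be independent and identically distributed, and the theories distinct. In every world, `canvass` refutes all but one theory at expected cost $O(\Gamma^*\lg N)$. More precisely, its expected cost is*
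$$O\Big(\sum_{k=1}^{\lceil\lg N\rceil}\ \max_{2\le|S|\le2^k}\Gamma(S)\Big).$$

**Proof:** By Lemmas 3 and 4, the expected cost of a phase begun with at most $2^k$ theories is at most a constant times the $k$th term. Each phase at least halves the list. ∎

For uniform $\mu$ we have $\bar\rho\ge1/8$ on every sublist. By (3), the sum is then $O(cN+d\lg N)$, the order found by Rivest and Sloan.

## 5 Greedy against global strategies

Theorems 1 and 2 place $\mathrm{Elim}^*$ between $\Omega(\Gamma^*)$ and $O(\Gamma^*\lg N)$. They also show that Alice pays $O(\mathrm{Elim}^*\lg N)$. We draw three consequences.

### 5.1 The trade-off

**Corollary 1** *Under the assumptions of Section 2.1, let $T,Q>0$ and consider the condition*
$$T\cdot G_S\Big(\frac1Q+\frac{|S|}T\Big)\ge1\quad\text{for every sublist }S.$$
*If it holds, Alice can complete elimination with an expected $O(T\lg N)$ predictions and $O(Q\lg N)$ experiments. If it fails, then on some sublist and in some world, every elimination strategy needs an expected $\Omega(T)$ predictions or $\Omega(Q)$ experiments.*

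**Proof:** Put $c=1/T$ and $d=1/Q$. By (2) the condition says that $\Gamma^*\le1$. Apply Theorem 2 if it holds, and the proof of Theorem 1 if it fails. ∎

### 5.2 A finite table

**Corollary 2** *Suppose $N$ distinct theories make predictions for $M$ experiments, one theory is correct, and some decision tree of depth $k$ distinguishes all the theories. Without knowing $k$, Alice can find the correct theory with an expected $O(k\lg N)$ experiments and $O(k(M+N)\lg N)$ predictions.*

**Proof:** Draw experiments uniformly with replacement, and put $c=1$ and $d=M+N$. Given $S$, follow the tree, answering each question with the majority of $S$. At most one member of $S$ agrees with all the answers. So at most $k$ columns have $\sum\rho_j\ge1/2$, and those among them with $\rho_j\ge1/(4k)$ have $\sum\rho_j\ge1/4$. Hence $G(1/(4k))\ge1/(16kM)$, and $\Gamma^*=O(k(M+N))$. Apply Theorem 2. ∎

### 5.3 An infinite list

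Rivest and Sloan give Alice an infinite ordered list, and ask what it costs to refute the predecessors of the correct theory. The same option handles this problem.

**Theorem 3** *Let the columns of an infinite list be independent and identically distributed. Suppose that $\varphi_r$ is correct, $r\ge1$, and that $\varphi_0,\dots,\varphi_r$ are distinct. Compute $\Gamma^*$ for these $N=r+1$ theories. One strategy, knowing neither $r$ nor the distribution, refutes $\varphi_0,\dots,\varphi_{r-1}$ at expected cost $O(\Gamma^*\lg N\,(\lg\lg4N)^3)$.*

**Proof:** Alice simulates workers $s=1,2,\dots$, giving worker $s$ a share $1/(s(s+1))$ of her budget. Each worker keeps its own list and uses its own experiments. It performs *sweeps* with $B=d,2d,4d,\dots$.

A sweep visits the levels $k=2^s,2^s-1,\dots,1$. At level $k$ it performs $2(s+2)$ rounds of canvassing with guess $B$, each begun on the first $2^k$ theories then on its list. It skips the level if $B<d+c2^k$.

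Take the least $s\ge1$ with $2^s\ge\lg N$, and a sweep with $B\ge\Gamma^*$. Let $\nu$ count the theories among $\varphi_0,\dots,\varphi_r$ still on this worker's list. If $2^k\le\nu<2^{k+1}$, level $k$ is not skipped, and a round involves only these theories. With probability at least $3/4$ it lowers $\nu$ by at least $2^{k-1}$.

A level entered with $\nu<2^{k+1}$ is therefore left with $\nu<2^k$, except with probability $2\cdot4^{-(s+2)}$. So the sweep ends with $\nu=1$ with probability at least $3/4$. A sweep costs $O(s2^sB)$. As in Lemma 4, the worker spends an expected $O(s2^s\Gamma^*)$, and Alice spends at most $s(s+1)$ times as much. ∎

## 6 When a correct theory is promised

For the rest of the paper the list is finite and $d\ge c$. Write
$$\kappa=d/c,\qquad\lambda=\max\{1,\min\{\sqrt\kappa,\ N/\kappa\}\}.$$

The majority world used in Theorem 1 may no longer be available. The correct theory $h$ may itself dissent, and such an *anomaly* refutes at least half of $S$ at once. Put
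$$\alpha=\mathrm E[a_h],\qquad\beta=\mathrm E[\rho\,a_h].$$
We show that if Bob is fast, then good experiments or anomalies must be fairly common.

**Lemma 5** *There is a number $B_0=O(\mathrm{Ident}^*)$, with $B_0\ge d+cN$, such that for $B=B_0$, every sublist $S$ and every $h\in S$ satisfy both of the following.*

*(I) Either $\bar\rho\ge d/B$ or $G(d/B)\ge c/B$.*

*(II) Either $G(cn/B)\ge c/B$, or $\alpha\ge d/B$, or $\beta\ge c/B$, or $\bar\rho\alpha\ge c/B$.*

**Proof:** Suppose (I) or (II) fails for some $B$. We find a sublist and a correct theory for which Bob, cut off at $\varepsilon B$, succeeds with probability at most $0.6$. He must then exceed that cost with probability at least $1/15$, so $\mathrm{Ident}^*\ge\varepsilon B/15$.

*Suppose (I) fails.* Let $t=d/B$, and let $S'$ consist of the theories that are $1$-typical and $X^{(t)}$-typical. Consider the run in which every experiment returns $f_j$, and mark the columns that are run. The small marked columns contain at most $Qtn=\varepsilon n$ dissents. By (5), an expected at most $50\varepsilon n$ theories dissent in the large ones.

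Choose the correct theory uniformly from $S'$. With probability at least $1-102\varepsilon$ it dissents in no marked column, and the real run is then the run just considered. That run does not depend on our choice, so it is right with probability at most $1/2$. Bob's probability of success is at most $1/2+102\varepsilon$.

*Suppose (II) fails.* Let $t=cn/B$. Let $S'$ consist of $h$ and the theories that are typical for $1$, $X^{(t)}$, and $a_h$. Let $h$ be correct. In the *null run*, every experiment returns $f_j$ and every probe of $h$ returns $0$. This run never reads the entries of $h$, so Lemma 1 applies to it for each fixed order. Lemma 2 applies to it with the row of $h$ set to zero.

Let $k=\lfloor T/(\sqrt\varepsilon\,n)\rfloor$. Bob *singles out* a position when he names it or requests a $(k+1)$st probe of it. For an order $\pi$, let $\sigma(\pi)$ be the first step at which the null run singles out the position of $h$, or $\infty$ if there is none. Call the columns of the first $k$ probes of that position *early*. A nonzero $\rho$ is at least $1/n$, so
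$$k\alpha\le kn\beta\le\sqrt\varepsilon,\qquad k\,\mathrm E[X^{(t)}]\le knG(t)\le\sqrt\varepsilon.$$

Mark the early columns and the columns that are run. By Lemma 1 with $X=a_h$, the probability that $h$ dissents in a marked column is at most
$$2(Q+k)\alpha+16T\beta+32T\bar\rho\alpha=O(\sqrt\varepsilon).$$
If it does not, and $\sigma(\pi)=\infty$, then the real run equals the null run and fails to name $h$. It therefore suffices to show that
$$\Pr\{\sigma(\pi)<\infty\}\le1/2+O(\varepsilon^{1/4}). \tag{6}$$

Call a theory $i\in S'\setminus\{h\}$ *spoiled* if in the null run it reveals a dissent, or dissents in an early column, or is probed more than $k$ times. Now mark only the early columns. Every spoiled theory is of one of four kinds.

1. It dissents in a noticed large column. By (5), the expected number is at most $(2\sqrt\varepsilon+48\varepsilon)n$.
2. It dissents in a small early column. There are at most $ktn\le\sqrt\varepsilon\,n$ of these.
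3. Its first revealed dissent is in a small column. Since $Tt=\varepsilon n$, the expected number is $O(\varepsilon^{1/4}n)$.
4. It is probed more than $k$ times. There are at most $T/(k+1)\le\sqrt\varepsilon\,n$ of these.

By (4), a uniformly random $i\in S'\setminus\{h\}$ is spoiled with probability $O(\varepsilon^{1/4})$.

Let $\pi'$ be $\pi$ with $i$ and $h$ exchanged, keeping the table and the coins. Suppose $\sigma(\pi)<\infty$ and $i$ is not spoiled. Before step $\sigma(\pi)$, both exchanged positions return only zeros under either order, so the two null runs make the same requests through that step. None of these requests singles out the position that $i$ has under $\pi$. Hence $\sigma(\pi')>\sigma(\pi)$. But $(\pi,\pi')$ and $(\pi',\pi)$ have the same distribution, so this inequality has probability at most $1/2$. This proves (6).

*The choice of $B_0$.* Condition (I) fails for $B=d$, so $\mathrm{Ident}^*=\Omega(d)$. Next, hand Bob all of $L$, and say that he visits a position when he probes or names it. Each new position he visits holds a uniformly random unvisited theory. So $h$ is among the first $\lfloor N/2\rfloor$ visited with probability at most $1/2$, and he makes at least $\lfloor N/2\rfloor$ predictions with probability at least $1/6$. Thus $\mathrm{Ident}^*=\Omega(cN)$. We may take $B_0=\max\{d+cN,\ 16\,\mathrm{Ident}^*/\varepsilon\}$. ∎

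## 7 The "`seek-anomalies`" greedy strategy

### 7.1 Two more options

Alice needs a cheap way to recognize an anomaly. After running an experiment she may *follow up*. She applies the credit rule with $m=4$, where a poll checks one random theory and succeeds if that theory is wrong. If she commits, she removes all the refuted theories; otherwise she removes none.

Suppose a fraction $w$ of $S$ is wrong. By (a), the expected cost of following up is $2c\,\mathrm E[P]=2cn\Pr\{\text{commit}\}$. If $w<1/8$, this is at most $4c$ by (b). Otherwise it is at most $16cn$ times the yield. If $h$ dissents, then $w\ge1/2$, and by (c) the yield is at least $1/8$.

We add two options to the menu, writing $y$ for the yield of each.

- *Crucial experiment:* Poll one random pair on a new experiment. If they disagree, run it and follow up. Then $y\ge\beta/8$, and the expected cost is at most $2c+2\bar\rho(d+4c)+16cny$.
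- *Blind experiment:* Run a new experiment and follow up. Then $y\ge\alpha/8$, and the expected cost is at most $d+4c+16cny$.

The *mixed option* chooses a canvass, a crucial experiment, or a blind experiment with probabilities in the ratio
$$1\ :\ \sqrt{c/d}\ :\ c/d.$$

If $N/\kappa\le\sqrt\kappa$, the `seek-anomalies` strategy is simply `canvass`. Otherwise it is the schedule of Section 4.2 with the mixed option and a sufficiently large constant $C$.

### 7.2 Analysis of the "`seek-anomalies`" strategy

**Theorem 4** *Under the assumptions of Section 2.1, let $d\ge c$ and let any listed theory be correct. Then `seek-anomalies` refutes all the other theories at expected cost $O(\lambda\lg N)\cdot\mathrm{Ident}^*$.*

**Proof:** Take $B_0$ from Lemma 5. For every $S$, condition (I) gives
$$\Gamma(S)\le2B_0(1+n/\kappa). \tag{7}$$
In its first case this follows from (3), and in its second from taking $t=d/B_0$ in (1). If $N/\kappa\le\sqrt\kappa$, then $\Gamma^*\le4\lambda B_0$, and Theorem 2 finishes the proof.

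Otherwise $\lambda=\sqrt\kappa$. The current set $S$ always contains $h$. Let $B\ge4\sqrt\kappa B_0$ and $t=(d+cn)/B$. By Lemma 3 and Section 7.1, the mixed option has yield
$$y=\Omega\big(G(t)+\beta/\sqrt\kappa+\alpha/\kappa\big)$$
and expected cost $O(c+c\sqrt\kappa\bar\rho+By)$. By Lemma 4, it suffices to show that $c+c\sqrt\kappa\bar\rho=O(By)$.

If $\bar\rho\ge1/\sqrt\kappa$, then $t\le1/(4\sqrt\kappa)\le\bar\rho/2$. So (3) gives
$$BG(t)\ge B\bar\rho^2/4\ge d\bar\rho\ge c\sqrt\kappa\bar\rho\ge c,$$
as required.

If $\bar\rho<1/\sqrt\kappa$, we need only $By=\Omega(c)$. We go through the cases of (II).

1. If $\beta\ge c/B_0$, then $B\beta/\sqrt\kappa\ge c$.
2. If $\alpha\ge d/B_0$ or $\bar\rho\alpha\ge c/B_0$, then $\alpha\ge c\sqrt\kappa/B_0$, so $B\alpha/\kappa\ge c$.
3. If $G(cn/B_0)\ge c/B_0$, then $\Gamma(S)\le4B_0$. This follows from (1) when $n\ge\kappa$, and from (7) when $n<\kappa$. Hence $BG(t)\ge c$ by (2). ∎

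## 8 How much is expertise worth?

The factor $\lambda$ cannot be removed.

**Theorem 5** *Let $N\ge2$ and $d\ge c$. Suppose a strategy that is not told $\mu$ solves identification on every list of at most $N$ theories satisfying the assumptions of Section 2.1. Then for some such list and some correct theory, its expected cost is $\Omega(\lambda/\lg^3N)\cdot\mathrm{Ident}^*$.*

We construct a list in which one theory dissents far less often than the others. Bob can recognize the experiments on which it does so from the predictions of a few other theories. To Alice those predictions look like noise.

**Proof:** On a list of two theories, no strategy has worst-case expected cost below $\mathrm{Ident}^*$. So we may assume that $N$ is large and that $q=\lfloor\lambda\rfloor\ge16$. Put $K=Nq/\kappa$. Then
$$\kappa q\le N,\qquad q^3\le N,\qquad q\le K\le N/q.$$

*The list.* Fix $h\in L$. Let $p_h=1/K$, and let $p_i=1/q$ for $i\ne h$. Choose $M=N^4$ vectors $A_z\in\{0,1\}^L$ with independent entries, where $A_z(i)=1$ with probability $p_i$. We call the index $z$ a *type*. A column of $\mu$ is $A_z$ for a uniformly random type $z$, complemented with probability $1/2$.

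A *panel* is a sequence of $\ell=\lceil9q\ln N\rceil$ distinct theories other than $h$. Write $A_z|R$ for the pattern of type $z$ on panel $R$. Two patterns *match* if they are equal or complementary. We claim that with probability $1-o(1)$ the following hold.

- (P1) For all $i\ne i'$, at least $p_iM/2$ types have $A_z(i)=1$, and at least half of those have $A_z(i')=0$.
- (P2) For all panels $R\ne R'$, there are at least $M/q$ types $z$ for which $A_z|R$ does not match $A_z|R'$.
- (P3) For all panels $R,R'$, possibly equal, there are at most $2N$ types $z$ for which $A_z|R$ matches $A_{z'}|R'$ for some $z'\ne z$.

Property (P1) follows from the Chernoff bound, since $p_iM\ge N^3$. It implies that any two theories disagree with probability at least $1/(4q)$. For the other two properties, note that there are at most $N^{2\ell}\le e^N$ pairs of panels.

For (P2), the two patterns are unequal with probability at least $(2/q)(1-1/q)$. They are complementary with probability at most $(2/q)^2$, as we see from two coordinates that involve no common theory. So they fail to match with probability at least $1.5/q$. By the Chernoff bound, (P2) fails for a given pair with probability $e^{-\Omega(M/q)}$.

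For (P3), expose the types in order. Call $z$ a *repeat* if its pattern on $R$ or $R'$ matches the pattern of an earlier type on $R$ or $R'$. Any given pattern has probability at most $(1-1/q)^\ell\le N^{-9}$. So each type is a repeat with conditional probability at most $8MN^{-9}$, and the probability of $N$ or more repeats is at most $(8M^2N^{-9})^N=(8/N)^N$.

If a type $z$ counted in (P3) is not a repeat, then its partner $z'$ comes later and is a repeat. Different non-repeats have different partners, because their patterns on $R$ do not match. This gives (P3).

*Bob's cost.* Assume (P1)–(P3). We show that $\mathrm{Ident}(S)=O(cN\lg^3N)$ for every sublist $S$.

If $|S|\le100\ell$, Bob runs $\lceil12q\ln N\rceil$ experiments and computes all predictions for them. Only the correct theory survives, except with probability $N^{-2}$. His cost is $O((d+c\ell)q\lg N)=O(cN\lg^2N)$.

Otherwise, with probability at least $0.99$, the first $\ell$ positions avoid $h$ and so hold a panel $R$. Bob takes three steps.

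1. *He learns $R$.* He computes its pattern on $\lceil2q(\ell+1)\ln N\rceil$ new experiments. He discards a candidate $R'$ if some observed pattern matches no $A_z|R'$. The true panel is never discarded. By (P2) and (P3), each experiment discards a given false candidate with probability at least $1/q-2N/M\ge1/(2q)$. So all false candidates are discarded, except with probability $1/N$. This step costs $O(cq^3\lg^3N)$.

   From now on he can *decode* an experiment with $\ell$ predictions. By (P3), the pattern on $R$ determines the type and whether it was complemented, except with probability $2/N^3$.

2. *He learns which theory is correct.* He decodes and runs $\lceil12q\ln N\rceil$ new experiments. Since he knows their entire columns, he learns the identity $i$ of the correct theory with probability $1-o(1)$. He does not yet know its position. This step costs $O(cN\lg^2N)$.

3. *He finds its position.* He decodes $\lceil16K\lg N\rceil$ new experiments. By (P1), with probability $1-o(1)$ at least $\lceil2\lg N\rceil$ of them have $A_z(i)=1$. He computes all predictions for the first $\lceil2\lg N\rceil$ of these. By (P1), any other theory agrees with $i$ on all of them with probability at most $N^{-2}$. He names the position whose predictions are those of $i$. This step costs $O(cK\ell\lg N+cN\lg N)=O(cN\lg^2N)$.

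He decodes $O(N\lg N)$ experiments in all, so he succeeds with probability at least $0.99-o(1)$. Thus $\mathrm{Ident}^*=O(cN\lg^3N)$.

*Alice's cost.* Let $h$ be correct, let the $A_z$ be random, and stop Alice before her cost exceeds $cNq/10$. She makes at most $Nq/10$ predictions and runs at most $K/10$ experiments. She touches at most $N^{4/3}$ columns, so two of them share a type with probability $o(1)$. Up to this error, we may treat all their entries, before complementation, as independent. We tell her which columns were complemented, so that she sees these entries directly.

Let $\Pr_x$ be the distribution of her transcript when $h$ is at position $x$. Let $\Pr_\emptyset$ be the distribution when every entry is $1$ with probability $1/q$ and every experiment returns $0$. Consider a transcript with $v\le K/10$ experiments, all returning $0$, in which $b$ entries at position $x$ are read and all are $0$. Its probability under $\Pr_x$, divided by its probability under $\Pr_\emptyset$, is at least
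$$\frac{(1-1/K)^{b+v}}{(1-1/q)^b}\ge1-\frac vK\ge0.9 .$$

Under $\Pr_\emptyset$, the expected number of positions that reveal a $1$ or are named is at most $N/10+1$. Averaging over $x$, Alice fails to name $h$ within her budget with probability at least $0.9(0.9-1/N)-o(1)$.

Hence, for some choice of the $A_z$ satisfying (P1)–(P3), she names $h$ within her budget with probability at most $1/3$. On that list she must exceed the budget with probability at least $1/3$. Her expected cost is at least $cNq/30$, which is $\Omega(\lambda/\lg^3N)\cdot\mathrm{Ident}^*$. ∎

## 9 Conclusions

For distinct theories, independently drawn experiments, and randomly named outcomes, we have compared an uninformed scientist with an expert facing the hardest sublist. We found that

- the cost of refuting all but one theory is given by formula (1), to within $O(\lg N)$,
- one greedy strategy comes within that factor for every distribution and every ratio of costs, and
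- when a correct theory is promised and $d\ge c$, expertise is worth, in the worst case, a factor $\max\{1,\min\{\sqrt{d/c},Nc/d\}\}$, up to polylogarithmic factors.

We do not know whether Alice's factor $\lg N$ against Bob is necessary for elimination. Our bounds for identification concern the worst correct theory, and it remains open what expertise is worth on average under a prior over the theories.
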